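\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\lea}{<^+}
\newcommand{\gea}{>^+}
\newcommand{\eqa}{=^+}
\newcommand{\lel}{<^{\log}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\renewcommand{\r}{\mathbf{r}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\KC}{\mathbf{C}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\pq}{\langle\p,\q\rangle}
\newcommand{\up}{{\upharpoonright}}

\title{Derandomizing Almost Sure Wins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein's game derandomization turns a successful probabilistic agent into a deterministic one. Its cost includes the information $I$ that the halting sequence has about the game. We ask what the cost is when the probabilistic agent wins with probability 1. For computable deterministic environments, $I$ can be replaced by $\log I+O(1)$. For computable probabilistic environments the dependence on $I$ is again logarithmic, provided the deterministic agent may lose with a fixed positive probability. If it too must win with probability 1, no function of $I$ bounds the cost, and information about the second Turing jump takes the place of $I$. We also treat deterministic environments that are beaten with probability close to 1, and those generated by probabilistic algorithms. Worst-case lower bounds match these results up to lower order terms. All of them take place in a labyrinth, which is where we begin.
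\end{abstract}

\section{A Labyrinth Without a Clock}

In Epstein's labyrinth game \cite{Epstein24}, a minotaur leads a blindfolded hero around a finite connected maze. In each room the hero learns how many doors there are and calls out a number, and he is taken through the door that bears it. The minotaur keeps renumbering the doors, by any computable rule that depends on the earlier calls. Epstein stops the game at a fixed time and bounds the length of a program that leaves the hero at the exit.

We take the clock away, so that the hero is free as soon as he reaches the exit. A hero who calls numbers at random now escapes with probability 1. Does this certainty make it cheaper to do without randomness? The known bound does not distinguish certainty from even odds. In it, $\K$ is prefix complexity, $\HH$ is the halting sequence, and $\I(x;\HH)=\K(x)-\K(x|\HH)$.

\begin{thr}[\cite{Epstein22,Epstein24}]
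\label{thr:old}
Suppose a computable probabilistic agent $\p$ beats a computable deterministic environment $\q$ with probability at least $p>0$. Then $\q$ is beaten by a deterministic agent of complexity $\lel\K(\p)+\log(1/p)+\I(\pq;\HH)$.
\end{thr}

Write $I=\I(\pq;\HH)$. For $p=1$, as for $p=1/2$, the theorem asks the hero for about $I$ bits. The sharper bounds in Section 10 of \cite{Epstein24} improve the first two terms and remain linear in the halting information. In fact the hero needs exponentially less.

\begin{center}
\textit{Without a clock, $\log I+O(1)$ bits get the hero out.}
\end{center}

The reason is that a game which holds every hero of $k+O(1)$ bits gives away the first $2^k$ bits of Chaitin's $\Omega$. The table lists this result and its companions, for computable $\p$ and $\q$. The last column bounds the program length of a deterministic agent $\r$, beyond $\K(\p)$.

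\begin{center}
\begin{tabular}{llll}
\hline
Environment & $\p$ wins with & $\r$ wins with & Cost\\
\hline
deterministic & $1$ & $1$ & $\log I+O(1)$\\
probabilistic & $1$ & $>1-2^{-n}$ & $\beta(n)+\log(I+\beta(n))+O(1)$\\
probabilistic & $1$ & $1$ & $I'+O(\log I')$\\
deterministic & $>1-2^{-n}$ & $1$ & $\max\{0,I-\alpha(n)\}+O(\log I)$\\
\hline
\end{tabular}
\end{center}

Here $n\geq1$, and $I'=\K(\pq|\HH)-\K(\pq|\HH')$, where $\HH'$ is the jump of $\HH$. The functions
$$\alpha(n)=\min_{m\geq n}\K(m),\qquad \beta(n)=\min_{m\geq n}\K(m|\HH)$$
are the inverses of the busy beaver function and of its relativization to $\HH$. Section \ref{sec:ring} shows that in the worst case the first row is optimal up to an additive constant, and the others up to logarithmic terms.

Apart from \cite{Epstein24}, the closest earlier work is Shen's answer to a question of Milovanov \cite{Shen20}. The simplest total function that exceeds, everywhere, all total functions of complexity at most $k$ has complexity $2^{k+O(1)}$. If it need only exceed them eventually, the complexity is $k+O(1)$. The gap between $k$ and $2^k$ that we use is the one found there, and our lower bounds borrow Shen's two ways of describing the total programs, by a table and by a count. That paper bounds description length, and does not consider halting information or derandomization.

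\section{Setup}

We follow the notation of \cite{Epstein24}. Thus $\lea$, $\gea$ and $\eqa$ hide additive constants, and $x\lel y$ means $x<y+O(\log y)$. Throughout, $\log t$ stands for $\log_2\max\{t,2\}$. Strings are identified with natural numbers. The length of $x$ is $\|x\|$, its entries are $x(0),x(1),\dots$, and its prefix of length $j$ is $x\up j$. The output distribution of the universal prefix machine is $\m$, and $\Omega$ is its halting probability. We fix a computable nondecreasing dyadic approximation $\Omega_s\to\Omega$. We use the coding theorem, the chain rule, the limit lemma, and the bound $\K(\Omega\up j)\gea j$, all of which are in \cite{DH10}.

Let $\varphi_e$ be an optimal numbering of the partial computable functions. For a computable function $\r$, $\KC(\r)$ is the least $\|e\|$, and $\K(\r)$ the least $\K(e)$, with $\varphi_e=\r$. We have $\KC(\r)\lea\K(\r)\lel\KC(\r)$, so the two agree to the precision of Theorem \ref{thr:old}.

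For $A\in\{\emptyset,\HH\}$ with jump $A'$, put $\I(x;A'|A,z)=\K(x|A,z)-\K(x|A',z)$, omitting empty conditions. The next lemma is a relativized form of the conservation inequality in \cite[Lemma 2]{Epstein24}.

\begin{lmm}
\label{lmm:cons}
$\I(y;A'|A,z)\lea\I(x;A'|A,z)+\K(y|x,A,z)$.
\end{lmm}
\begin{proof}
Leave $A$ and $z$ implicit. Since $A'$ computes $\K$,
\begin{align*}
\K(x|A')&\lea\K(y|A')+\K(x|y,\K(y))\eqa\K(y|A')+\K(x,y)-\K(y)\\
&\lea\K(y|A')+\K(x)+\K(y|x)-\K(y).\qedhere
\end{align*}
\end{proof}

Our games are the Win/No-Halt games of \cite{Epstein24}. In each round the agent picks an action in $\N$. The environment then either responds with a number or halts, and halting means that the agent has won. A \emph{history} is a finite sequence of actions with their responses. A \emph{deterministic agent} is a total computable function from histories to actions. Outside Section \ref{sec:random}, probabilistic agents $\p$ and environments $\q$ have computable probabilities. We identify them with their programs, and the upper bounds hold for every choice of programs. The winning probability is $\Win(\p,\q)$.

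Fix a computable list $h_0,h_1,\dots$ of the histories, without repetition. A \emph{plan} is a finite sequence $\sigma$ of actions, where $\sigma(j)$ is to be played at $h_j$. Let $\Win(\sigma,\q)$ be the probability of winning before an action outside the plan is needed. It is lower computable and does not decrease when $\sigma$ is extended. A deterministic agent is an infinite sequence of actions, and $\Win(\r,\q)=\sup_j\Win(\r\up j,\q)$.

A plan \emph{secures} $(\q,n)$ if $\Win(\sigma,\q)>1-2^{-n}$. By running the same semi-decision procedure on every string $u$, we extend this to an enumerable relation ``$\sigma$ secures $(u,n)$''. Its meaning does not matter when $u$ is not an environment. A plan is \emph{legal} for $\p$ if $\p$ plays each $\sigma(j)$ at $h_j$ with positive probability. Legality is enumerable given $\p$, and every legal plan has a legal extension by one action.

Let $\mu$ be the distribution on infinite sequences $\r$ of actions in which the $\r(j)$ are independent and $\r(j)$ is distributed as the action of $\p$ at $h_j$. No history occurs twice in a play, so
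\begin{equation}
\label{eq:mix}
\mathbf{E}_{\r\sim\mu}[\Win(\r,\q)]=\Win(\p,\q).
\end{equation}

\begin{lmm}[No Dead Ends]
\label{lmm:dense}
If $\Win(\p,\q)=1$, then for every $n$, every legal plan has a legal extension that secures $(\q,n)$.
\end{lmm}
\begin{proof}
By Equation \ref{eq:mix}, $\mu$-almost every $\r$ has $\Win(\r,\q)=1$. Almost every $\r$ has only legal prefixes. The given plan has positive measure, so some such $\r$ extends it. Take a long enough prefix of $\r$.
\end{proof}

\section{Sleeping Agents}

An agent that could postpone its moves indefinitely would have time to prepare for many environments. The difficulty is that it has to be total. In this section we make an agent's totality depend on that of another program, so that an environment which defeats all the total agents tells us which programs are total. Meeting dense sets in the time granted by another computation is a classical device; see Kurtz \cite{Kurtz83}.

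Given $\p$ and a program $e$, the \emph{sleeper} $\g_e$ builds a growing legal plan, starting from the empty one, in phases $x=0,1,2,\dots$.
\begin{quote}
In phase $x$, run $\varphi_e(x)$. While it runs, search for an unmarked pair $(u,n)$ with $u,n\leq x$ and a legal extension of the current plan that secures it. Whenever one is found, adopt the extension, mark the pair, and search again. If $\varphi_e(x)$ halts, extend the plan by one legal action and begin the next phase.
\end{quote}
The action of $\g_e$ at $h_j$ is entry $j$ of the plan, if that is ever defined. We say that $\g_e$ secures $(\q,n)$ if one of its plans does. This relation is enumerable in $\p,e,\q,n$. When $\g_e$ is total, it is equivalent to $\Win(\g_e,\q)>1-2^{-n}$.

\begin{lmm}
\label{lmm:sleep}
Suppose $\Win(\p,\q)=1$.
\begin{enumerate}
\item If $\varphi_e$ is total, then $\g_e$ is a deterministic agent and $\KC(\g_e)\lea\K(\p)+\|e\|$.
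\item If $\varphi_e$ first diverges at $x$, and $\q\leq x$, then $\g_e$ secures $(\q,n)$ for all $n\leq x$.
\end{enumerate}
\end{lmm}
\begin{proof}
In the first case every phase ends and lengthens the plan. In the second, phase $x$ lasts forever. Only finitely many pairs can be marked in it, so the plan stops changing. If $(\q,n)$ remained unmarked, the last search would succeed by Lemma \ref{lmm:dense}, a contradiction.
\end{proof}

A sleeper of about $k$ bits can be put in charge of one position in a string of length $2^k$. This is the source of the exponential gain.

\begin{lmm}[Decoding]
\label{lmm:decode}
There is a constant $c$ with the following property. Let $\Win(\p,\q)=1$. Let $z$ be a program that, with oracle $\HH$ and input $k$, outputs a number $m$ and a string $y$ of length $2^k$. Suppose no deterministic agent $\r$ with $\KC(\r)\leq\K(\p)+\K(z)+k+c$ has $\Win(\r,\q)>1-2^{-m}$. Then $\K(y|\p,\q,z,k,m)\leq c$.
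\end{lmm}
\begin{proof}
The limit lemma gives pairs $(m_s,y_s)$ with $\|y_s\|=2^k$, computable from $z,k,s$, that equal $(m,y)$ for all large $s$. Let $T$ be the least number such that $T\geq m$ and $(m_s,y_s)=(m,y)$ for all $s\geq T$. For $i<2^k$ and $b\in\{0,1\}$, let $e(i,b)$ be a program that halts on $x$ exactly when
$$(m_s,y_s)\neq(m_x,y_x)\textrm{ for some }s>x,\quad\textrm{or}\quad x<m_x,\quad\textrm{or}\quad y_x(i)\neq b.$$
Writing $i$ with exactly $k$ bits also specifies $k$, so we can take $\|e(i,b)\|\lea\K(z)+k$. The program halts on every $x<T$. On $x\geq T$ it halts if and only if $b\neq y(i)$.

If $\q\geq T$, then $y=y_{\q}$, which is computable from $z,k,\q$.

Suppose instead that $\q<T$. For $b=y(i)$, the program $e(i,b)$ first diverges at $T$, so $\g_{e(i,b)}$ secures $(\q,m)$ by Lemma \ref{lmm:sleep}. For $b\neq y(i)$, it is total. Then $\g_{e(i,b)}$ is a deterministic agent of complexity $\lea\K(\p)+\K(z)+k$, and by hypothesis it does not secure $(\q,m)$. So we can compute each $y(i)$ by waiting to see which of the two sleepers secures $(\q,m)$.

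One bit of advice says which of the two methods to use.
\end{proof}

\section{Deterministic Environments}

\begin{thr}[Almost Sure Wins]
\label{thr:main}
There is a constant $c$ such that the following hold whenever $\q$ is deterministic and $\Win(\p,\q)=1$.
\begin{enumerate}
\item For every $k$, either a deterministic agent $\r$ with $\KC(\r)\leq\K(\p)+k+c$ beats $\q$, or $\K(\Omega\up2^k\,|\,\p,\q,k)\leq c$.
\item Some deterministic agent $\r$ with $\KC(\r)\lea\K(\p)+\log\I(\pq;\HH)$ beats $\q$.
\end{enumerate}
\end{thr}
\begin{proof}
Against a deterministic environment, $\Win(\r,\q)>0$ means that $\r$ wins. So the first part is Lemma \ref{lmm:decode} with $m=0$, $y=\Omega\up2^k$, and a fixed $z$.

We have $\K(y)\gea2^k$ and $\K(y|\HH)\lea\K(k)$. By Lemma \ref{lmm:cons}, the second alternative therefore implies
$$2^k-2\K(k)\lea\I(\pq;\HH).$$
This fails for $k=\lceil\log\I(\pq;\HH)\rceil+c'$ with a large constant $c'$. For that $k$ the first alternative holds.
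\end{proof}

Taking $\p$ to be the random hero, whose complexity is constant, gives the bound announced for the labyrinth.

\section{Probabilistic Environments}

For probabilistic environments, Corollary 2 of \cite{Epstein24} turns an almost sure winner into a deterministic agent that loses with probability below $2^{-n}$, at a cost $\lel\K(\p)+\I(\pq;\HH)+O_n(1)$. The next theorem makes the information term logarithmic and identifies the dependence on $n$.

\begin{thr}[Small Loss]
\label{thr:loss}
If $\Win(\p,\q)=1$, then for every $n$ there is a deterministic agent $\r$ with $\Win(\r,\q)>1-2^{-n}$ and
$$\KC(\r)\lea\K(\p)+\beta(n)+\log\big(\I(\pq;\HH)+\beta(n)\big).$$
\end{thr}
\begin{proof}
Write $\beta=\beta(n)$ and $I=\I(\pq;\HH)$, and choose $m\geq n$ with $\K(m|\HH)=\beta$. Given $k$, let $y$ be the first string of length $2^k$ with $\K(y|m)\geq2^k$. A program $z$ with $\K(z)\lea\beta$ computes $(m,y)$ from $k$ and $\HH$. Suppose the hypothesis of Lemma \ref{lmm:decode} holds for $k$. Then $\K(y|\pq,m)\lea\beta+\K(k)$, and
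\begin{align}
\label{eq:l1}
2^k-\K(k)&\lea\I(y;\HH|m)\\
\label{eq:l2}
&\lea\I(\pq;\HH|m)+\beta+\K(k)\\
\label{eq:l3}
&\lea I+2\beta+\K(k).
\end{align}
Equation \ref{eq:l1} holds because $\HH$ computes $y$ from $m$ and $k$. Equation \ref{eq:l2} is Lemma \ref{lmm:cons}. Equation \ref{eq:l3} uses $\K(x|m)\lea\K(x)$ and $\K(x|\HH)\lea\K(x|m,\HH)+\beta$.

The resulting inequality fails for some $k\lea\log(I+\beta)$. Hence an agent of complexity $\lea\K(\p)+\beta+k$ wins with probability greater than $1-2^{-m}\geq1-2^{-n}$.
\end{proof}

Since $\beta$ is unbounded, this does not give an agent that wins with probability 1. Such an agent exists, and an easy construction gives a first bound on it.

\begin{prp}
\label{prp:limit}
If $\Win(\p,\q)=1$, there is a deterministic agent $\r$ with $\Win(\r,\q)=1$ and $\K(\r)\lea\K(\p)+\K(\q|\HH)$.
\end{prp}
\begin{proof}
From a shortest $\HH$-program for $\q$, compute strings $\q_s$ that equal $\q$ for all large $s$. At step $n$, search for $s\geq n$ and a strictly longer legal extension of the current plan that secures $(\q_s,n)$, and adopt it. Each search ends, by Lemma \ref{lmm:dense}. For large $n$, the pair secured is $(\q,n)$.
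\end{proof}

Only the part of $\K(\q|\HH)$ that is information about $\HH'$ has to be paid for.

\begin{thr}[No Loss]
\label{thr:noloss}
Let $\Win(\p,\q)=1$ and $I'=\I(\pq;\HH'|\HH)$. There is a deterministic agent $\r$ with $\Win(\r,\q)=1$ and $\KC(\r)\leq\K(\p)+I'+O(\log I')$.
\end{thr}
\begin{proof}
Let $\Tot_k$ be the bit string recording which programs of length at most $k$ are total. Then $\K(\Tot_k|\HH')\lea\K(k)$.

We also have $\K(\Tot_k|\HH)\gea k$. Indeed, from $\Tot_k$ and $\HH$ one can compute a number $N$ such that every nontotal program of length at most $k$ diverges on some input $\leq N$. So a string of length $\K(\Tot_k|\HH)$ yields a computable sequence $N_s\to N$. Consider the program that halts on $x$ exactly when $N_s\geq x$ for some $s\geq x$. It has length $\lea\K(\Tot_k|\HH)$, halts on $0,\dots,N$, and is not total. Hence it is longer than $k$.

Now suppose that no sleeper $\g_e$ with $\|e\|\leq k$ and $\varphi_e$ total wins with probability 1. We claim that for $\|e\|\leq k$, $\varphi_e$ is total if and only if
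\begin{equation}
\label{eq:tot}
\textrm{for some }n\geq\q,\ \varphi_e\textrm{ halts on }0,\dots,n\textrm{ and }\g_e\textrm{ does not secure }(\q,n).
\end{equation}
If $\varphi_e$ is total, then $\Win(\g_e,\q)<1$, and every large $n$ will do. If $\varphi_e$ first diverges at $x$, a witness $n$ would satisfy $\q\leq n<x$, contrary to Lemma \ref{lmm:sleep}.

Condition \ref{eq:tot} is enumerable relative to $\HH$, and so is nontotality. Therefore $\K(\Tot_k|\p,\q,k,\HH)=O(1)$, and Lemma \ref{lmm:cons} gives $k-2\K(k)\lea I'$. This fails for some $k\leq I'+O(\log I')$. For that $k$, one of these sleepers is the required agent.
\end{proof}

\section{Nearly Sure Wins}
\label{sec:near}

In this section $\q$ is deterministic and $\p$ may lose with small probability. We show how the linear bound of Theorem \ref{thr:old} turns into a logarithmic one as this probability shrinks. Lemma \ref{lmm:dense} now holds only for short plans, so the sleepers must change their plans less often. They will deal with environments in batches. First we replace the choices of $\p$ by coin tosses.

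\begin{lmm}
\label{lmm:coin}
From $\p$ one can compute a monotone map $\Phi$ from binary strings to plans with the following properties, where $\Phi(x)=\bigcup_j\Phi(x\up j)$ for infinite $x$. If $x$ is uniformly random, $\Phi(x)$ has distribution $\mu$. If $x$ is eventually zero, $\Phi(x)$ is infinite.
\end{lmm}
\begin{proof}
Give the empty plan the interval $[0,1]$. Divide the interval of each plan $\tau$, from left to right, into intervals of lengths $\mu(\tau0),\mu(\tau1),\dots$. The endpoints are uniformly computable. By diagonalization, compute a real $\theta$ that does not differ from any endpoint by a dyadic rational. Map $x$ to the point $\theta+0.x$ modulo 1.

Let $\Phi(\sigma)$ be the longest plan for which $\|\sigma\|$ steps of search verify that all infinite extensions of some prefix of $\sigma$ are mapped into the interior of its interval. If there is none, it is the empty plan. A point that is not an endpoint is interior to exactly one interval at each depth, and both properties follow.
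\end{proof}

For a set $V$ of binary strings closed under extension, let $\lambda(V)$ be the probability that a uniformly random sequence has a prefix in $V$. Fix a probabilistic algorithm that enumerates such a set $V$. Then $f(\sigma)=\Pr(\sigma\in V)$ is nondecreasing under extension and has computable rational approximations $f_s$ from below.

Fix $j\in\N$. For each $i<j$ and each bit $b$ we grow a string $x_{i,b}$, initially empty, together with a counter $v$, initially 0.
\begin{quote}
At stage $s\geq1$, look for an extension $\tau$ of $x_{i,b}$ with $\|\tau\|\leq s$ and $f_s(\tau)>v+2^{-j}$. If there is one, \emph{jump}: replace $x_{i,b}$ by the first such $\tau$ and add $2^{-j}$ to $v$. If there is none and $\Omega_s(i)\neq b$, append a zero.
\end{quote}
After stage $s$ we have $\|x_{i,b}\|\leq s$ and $v\leq f(x_{i,b})$. So each string jumps at most $2^j$ times. Call stage $s$ \emph{eventful} if some string jumps or $\Omega_s\up j\neq\Omega_{s-1}\up j$. There are at most $(2j+1)2^j$ eventful stages. Let $T_j$ be the last one, or 0 if there is none. It is determined by $j$ and the number of eventful stages, so
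\begin{equation}
\label{eq:T}
\K(T_j)\leq j+O(\log j).
\end{equation}

If $b\neq\Omega(i)$, then $x_{i,b}$ grows into an infinite, eventually zero sequence. If $b=\Omega(i)$, it stops by stage $T_j$ at a string $\sigma_i$. As it never jumps again,
\begin{equation}
\label{eq:stuck}
\|\sigma_i\|\leq T_j\quad\textrm{and}\quad f(\tau)\leq f(\sigma_i)+2^{-j}\textrm{ for all extensions }\tau\textrm{ of }\sigma_i.
\end{equation}

Consider the procedure that, for each $i<j$, waits until a prefix of $x_{i,0}$ or $x_{i,1}$ appears in $V$ and outputs the corresponding bit $b$. Say that $V$ is \emph{revealing} if the output is $\Omega\up j$. Say that $V$ is \emph{large} if $\lambda(V)>1-2^{-T_j-1}$.

\begin{lmm}
\label{lmm:batch}
If no infinite $x_{i,b}$ has a prefix in $V$, then $V$ omits some $\sigma_i$ or is revealing. The probability that $V$ is large and has one of these two properties is at most $2^{-j+O(\log j)}$. The constant depends only on the algorithm.
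\end{lmm}
\begin{proof}
If $V$ contains every $\sigma_i$ and no prefix of an infinite $x_{i,b}$, the procedure outputs $\Omega\up j$. This is the first statement.

The output distribution of the procedure is lower computable given $j$. So $V$ is revealing with probability $O(\m(\Omega\up j\,|\,j))\leq2^{-j+O(\log j)}$.

Fix $i$, and let $z$ be a uniformly random infinite extension of $\sigma_i$, independent of $V$. If $V$ is large, $z$ has a prefix in $V$ with probability greater than $1/2$, because $\|\sigma_i\|\leq T_j$. On the other hand, for each fixed $z$, the probability that $V$ omits $\sigma_i$ and contains a prefix of $z$ is $\sup_tf(z\up t)-f(\sigma_i)\leq2^{-j}$, by Equation \ref{eq:stuck}. Hence $V$ is large and omits $\sigma_i$ with probability at most $2^{1-j}$. Now sum over $i<j$.
\end{proof}

The next proof confines a hard environment to a set of small algorithmic probability and then covers most of that set greedily. The covering step is in the manner of the Epstein--Levin theorem \cite{Levin16} and its game proof \cite{MSV12}.

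\begin{thr}[Nearly Sure Wins]
\label{thr:near}
Let $\q$ be deterministic, $n\geq1$, $\Win(\p,\q)>1-2^{-n}$, and $I=\I(\pq;\HH)$. Then $\q$ is beaten by a deterministic agent $\r$ with
$$\KC(\r)\leq\K(\p)+\max\{0,I-\alpha(n)\}+O(\log I).$$
\end{thr}
\begin{proof}
Let $W$ be the set of binary strings $\sigma$ such that the plan $\Phi(\sigma)$ beats $\q$. It is decidable and closed under extension, and $\lambda(W)=\Win(\p,\q)$ by Equation \ref{eq:mix}. By Lemma \ref{lmm:coin}, it suffices to find an eventually zero sequence $x$ with a prefix in $W$ and $\KC(x)\leq\max\{0,I-\alpha(n)\}+O(\log I)$.

For any program $u$, let $W_u$ consist of the strings that have a prefix on which $\varphi_u$ outputs 1. Say that $u$ \emph{rejects} $\sigma$ if $\varphi_u$ outputs 0 on all prefixes of $\sigma$. Rejection is enumerable and implies $\sigma\notin W_u$. From $\pq$ compute a program $u_0$ for the characteristic function of $W$. Then $W_{u_0}=W$, $u_0$ rejects every string outside $W$, and $\I(u_0;\HH)\lea I$. We apply the construction above to the algorithm that picks $u$ with probability $\m(u)$ and enumerates $W_u$.

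\emph{Parameters.} Let $J=\max\{I,0\}+c\lceil\log I\rceil$, with a constant $c$ chosen below. Let $j\leq J$ be the largest number with $T_j<n$. It exists because $T_0=0$. Put $T=T_j$, and note that $W$ is large. Either $j=J$, or $T_{j+1}\geq n$ and so $\alpha(n)\leq j+O(\log J)$ by Equation \ref{eq:T}. In both cases
\begin{equation}
\label{eq:gap}
J-j\leq\max\{0,I-\alpha(n)\}+O(\log I).
\end{equation}

The infinite sequences $x_{i,b}$ have complexity $O(\log J)$, so we may assume that none has a prefix in $W$. Let $X$ be the set of $u$ such that $W_u$ is large, and either $u$ rejects some $\sigma_i$ or $W_u$ is revealing. By Lemma \ref{lmm:batch}, $u_0\in X$ and $\m(X)\leq2^{-j+O(\log j)}$. From $j$ and $T$ one can compute $\Omega\up j$ and the $\sigma_i$, and hence enumerate $X$.

\emph{Covering.} Say that a string $y$ \emph{serves} $u$ if $\sigma y\in W_u$ for all $\sigma$ of length $T$. Each $u\in X$ is served by a prefix of a uniformly random sequence with probability at least $1-2^T(1-\lambda(W_u))>1/2$.

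Given $j,J,T$, generate a list as follows. Having $y_1,\dots,y_{t-1}$, search for $y_t$ such that the members of $X$ served by at least one of $y_1,\dots,y_t$ have $\m$-mass greater than $t2^{-J}$. The list has at most $2^J\m(X)\leq2^{J-j+O(\log J)}$ entries.

Let $Y$ be the set of members of $X$ that no entry serves. Since the last search never succeeds, no string serves a part of $Y$ of mass greater than $2^{-J}$. Serving is preserved under extension, so averaging over a random sequence gives $\m(Y)\leq2^{1-J}$. With the oracle $\HH$ and the numbers $j,J$, one can find $T$ and the whole list, and decide $Y$. By the coding theorem, every $u\in Y$ satisfies
$$\K(u|\HH)\leq\K(u)-J+O(\log J),$$
with a constant that does not depend on $c$. For large enough $c$ this is incompatible with $\I(u_0;\HH)\lea I$. So some entry $y_t$ serves $u_0$.

\emph{Removing $T$.} We compute $x$ from $j,J,t$ alone, in stages. At stage $s=0$ and at each eventful stage $s$, pad the output with zeros to length $s$, abandon the current work, and start computing $y_t$ on the assumption that $T=s$. If this computation ends, write its result and then zeros. At every other stage do one step of this work, writing at most one bit.

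The output has length at most $s$ after stage $s$, so the padding is always possible. The last restart is at stage $T$. Thus $x=\sigma y_t00\cdots$ with $\|\sigma\|=T$, and $\sigma y_t\in W$. Finally $\KC(x)\leq\log t+O(\log J)\leq J-j+O(\log J)$, and Equation \ref{eq:gap} completes the proof.
\end{proof}

\section{Randomly Generated Environments}
\label{sec:random}

Lemma \ref{lmm:batch} does not require the environment to have a program. Let $G$ be a probabilistic algorithm that prints the table of a deterministic environment entry by entry. It may stall, and a table that it completes may be uncomputable.

\begin{thr}
\label{thr:random}
For every $G$ and computable $\p$ there is a constant $c$ such that, for all large $k$, the following event has probability at most $2^{-2^{k-c}}$: $G$ prints an environment $\q$ with $\Win(\p,\q)=1$ that no deterministic agent $\r$ with $\KC(\r)\leq k$ beats.
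\end{thr}
\begin{proof}
Let $V$ be the set of $\sigma$ for which the printed entries show that $\Phi(\sigma)$ wins. Use the construction of Section \ref{sec:near} with $j=2^\ell$. Writing $i$ with exactly $\ell$ bits, each infinite $x_{i,b}$ gives a deterministic agent $\Phi(x_{i,b})$ of complexity at most $\ell+c'$, where $c'$ depends on $G$ and $\p$. Take $\ell=k-c'$. In the stated event $\lambda(V)=1$ and none of these agents wins. By Lemma \ref{lmm:batch}, its probability is at most $2^{-2^\ell+O(\ell)}$, which is below $2^{-2^{\ell-1}}$ for large $\ell$.
\end{proof}

\section{The Minotaur's Reply}
\label{sec:ring}

All our lower bounds use a ring of $2k+4$ rooms, with the exit at distance $k+2$ from the start. Actions are read modulo 2, and until the exit is reached the response is always ``two doors''. Before each move the minotaur secretly chooses a \emph{favoured bit}. This bit leads one room toward the start and the other leads one room away. At the start, both lead away.

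In this section $\p$ is the hero who tosses a fair coin. Whatever the minotaur does, this hero performs a random walk and reaches the exit with probability 1. Since $\p$ is fixed, both $I$ and $I'$ are $\lea\K(\q)$.

A program \emph{lasts $\ell$ rounds} if it produces $\ell$ actions when fed the constant response. It is \emph{live} if it lasts forever. Total programs are live, and the bits they call do not depend on the minotaur. Let $S$ be a finite set of programs that last $\ell$ rounds. Its \emph{majority bit} in round $\ell$ is the more common $\ell$th bit among the members that have agreed with the hero so far, with ties going to 0.

\begin{lmm}
\label{lmm:guard}
Let $S$ have fewer than $2^{k+1}$ members, each lasting $N\leq\infty$ rounds. Suppose the hero follows a member of $S$ and is within distance 1 of the start after $t$ rounds. If the minotaur favours the majority bit of $S$ in all rounds $\ell$ with $t<\ell\leq N$, then the hero does not reach the exit in those rounds.
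\end{lmm}
\begin{proof}
The number of members that agree with the hero is positive and never increases. It is at least halved whenever he calls the unfavoured bit, so he does this at most $k$ times. His distance from the start therefore stays at most $k+1$.
\end{proof}

\begin{thr}[Lower Bounds]
\label{thr:lower}
For every $k$, each of the following is realized by a computable game $\q$ on the ring. Here $\r$ ranges over deterministic agents.
\begin{enumerate}
\item $\q$ is deterministic, $\Win(\p,\q)=1$, and $\K(\q)=O(2^k)$. Every winning $\r$ has $\KC(\r)>k$.
\item For any given $n$: $\q$ is deterministic and has a deadline, $\Win(\p,\q)>1-2^{-n}$, and $\K(\q)\leq k+\alpha(n)+O(\log k)$. Every winning $\r$ has $\KC(\r)>k$.
\item For any given $a,b\in\N$ with $a+b=k$: $\q$ is probabilistic, $\Win(\p,\q)=1$, and $\log\K(\q)\leq a+O(\log k)$. For some $n$ with $\beta(n)\leq b+O(\log k)$, every $\r$ with $\Win(\r,\q)>1-2^{-n}$ has $\KC(\r)>a+b$.
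\item $\q$ is probabilistic, $\Win(\p,\q)=1$, $\K(\q)\lea k$, and $\I(\q;\HH)=O(1)$. Every $\r$ with $\Win(\r,\q)=1$ has $\K(\r)>k$.
\end{enumerate}
\end{thr}
\begin{proof}
(1) Let $S$ be the set of live programs of length at most $k$. It is described by a table of fewer than $2^{k+1}$ bits. The minotaur always favours its majority bit, and Lemma \ref{lmm:guard} applies with $t=0$.

(2) Choose $m\geq n$ with $\K(m)=\alpha(n)$. From $k$ and $m$ compute $N$ such that the random walk reaches the exit within $N$ rounds with probability greater than $1-2^{-m}$. Let $S$ be the set of programs of length at most $k$ that last $N$ rounds. It is computable from $k$, $m$ and $|S|$. The minotaur favours its majority bit for $N$ rounds, after which the game never halts.

(3) Among the programs of length at most $k$, let $v$ be the number of live ones and $B$ the set of the others. The oracle $\HH$ enumerates $B$ and finds how long each member lasts. Let $t$ be the longest time lasted by any of the first $2^a\lfloor|B|/2^a\rfloor$ members, or 0 if there are none. Then $\K(t|\HH)\leq b+O(\log k)$. Let $E$ be the rest of $B$, so that $|E|<2^a$.

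Let $S_\ell$ consist of the first $v$ programs of length at most $k$, outside $E$, that are seen to last $\ell$ rounds. It is computable from $k,v,E,\ell$, and for $\ell>t$ it is the set of live programs. In round $\ell\geq1$ the minotaur favours the majority bit of $S_\ell$ with probability $1-2^{-\ell-1}$ and the other bit otherwise, independently of the other rounds. The halting probabilities given the history are computable rationals, and $\K(\q)=O(2^a(k+1))$.

Let $\KC(\r)\leq k$. Consider the event that the favoured bit is the hero's own in rounds $1,\dots,t$ and is the majority bit afterwards. By Lemma \ref{lmm:guard} the hero then never escapes. The event has probability at least
$$\Big(1-\sum_{\ell\geq1}2^{-\ell-1}\Big)\prod_{\ell=1}^t2^{-\ell-1}=2^{-n},\qquad\textrm{where }n=1+t(t+3)/2.$$
Moreover $\beta(n)\lea\K(t|\HH)\leq b+O(\log k)$.

(4) Use the minotaur of (3) with $E$ empty, and with the enumerable set $P_k=\{e:\K(e)\leq k\}$ in place of the programs of length at most $k$. For large $\ell$, $S_\ell$ is the set of live members of $P_k$. As before, every $\r$ with $\K(\r)\leq k$ loses with positive probability.

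The function $k\mapsto2^{-k}|P_k|$ is lower computable and has sum at most 2. Hence $|P_k|\leq2^{k-\K(k)+O(1)}$. A shortest program for $k$, followed by $v$ written with $k-\K(k)+O(1)$ bits, is a self-delimiting description of $\q$. So $\K(\q)\lea k$. On the other hand, Proposition \ref{prp:limit} gives an $\r$ that wins with probability 1 and has $\K(\r)\lea\K(\q|\HH)$. Thus $\K(\q|\HH)\gea k$, and $\I(\q;\HH)=O(1)$.
\end{proof}

The four parts match Theorems \ref{thr:main}, \ref{thr:near}, \ref{thr:loss} and \ref{thr:noloss}, in that order. Part (2) shows that a linear dependence on $I$ is necessary at every fixed winning probability below 1. Part (3) shows that the two costs in Theorem \ref{thr:loss} add. Part (4) shows that no function of $I$ can replace $I'$ in Theorem \ref{thr:noloss}.

Theorem \ref{thr:random} is optimal as well, apart from its constant. Let $G$ pick $k$ with probability $2^{-k-1}$ and guess the table in part (1). It prints that environment with probability at least $2^{-2^{k+2}}$.

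\begin{rmk}
The short heroes of Theorem \ref{thr:main} cannot always be proved total. Fix a sound, effectively axiomatized theory, and let $S$ be the set of programs of length at most $k$ that it proves total. This set is determined by $k$ and $|S|$. So the minotaur who favours its majority bit has complexity at most $k+O(\log k)$. He holds every provably total hero of at most $k$ bits, and yet a total hero of $\log k+O(1)$ bits escapes.
\end{rmk}

\section{Conclusion}

In computable deterministic games, halting information has to be paid for in full when the probabilistic agent may lose with a fixed probability. Only its logarithm has to be paid when that agent wins almost surely, and the passage between the two happens at the scale of the busy beaver function. In computable probabilistic games that are won almost surely, the logarithmic bound survives as long as some loss is tolerated. Derandomization with no loss is governed by the second jump.

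Two questions remain open. Theorem \ref{thr:random} treats uncomputable environments only in probability. We do not know whether Theorem \ref{thr:main} holds for an individual uncomputable environment, with the information term $\I(\q:\HH)$ of \cite{Epstein24}. We also do not have a tight common generalization of Theorems \ref{thr:loss} and \ref{thr:near}, in which the environment is probabilistic and both agents may lose.

\end{document}
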